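# Robust Multidimensional Scaling in Fixed Dimension: Hard Rejection Is Inapproximable from Dimension Three, Soft Rejection Has a Quasi-Polynomial Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust multidimensional scaling (MDS) fits $N$ points in $\mathbb R^p$ to a complete table of dissimilarities, while charging a sparsity penalty for the entries declared outliers. The $\ell_0$ penalty (hard rejection) is commonly replaced by the $\ell_1$ penalty (soft rejection), although both criteria are nonconvex. This work shows that the replacement changes their approximability. In every fixed dimension $p\ge3$, the $\ell_0$-regularized stress is NP-hard to approximate within a factor $N^{1-\varepsilon}$. Even when some embedding fits all but $N^\varepsilon$ entries to within $2^{-N}$, it is NP-hard to find one with fewer than $N^{1-\varepsilon}$ errors above $2^N$. In contrast, for $0<q\le1$ and every fixed $p$, the $\ell_q$-regularized stress of arbitrary rational data can be approximated within $1+\varepsilon$ in deterministic quasi-polynomial time. Both results extend to classes of losses defined by their growth. The hard instances contain outliers that are exponentially larger than the noise. When this ratio is quasi-polynomially bounded, the same algorithm also handles hard rejection, up to a small additive error.

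**Index Terms**—Approximation schemes, computational complexity, least trimmed squares, multidimensional scaling, robustness, sparsity.

## I. INTRODUCTION

Multidimensional scaling (MDS) represents $N$ objects by points of $\mathbb R^p$ whose distances reproduce given dissimilarities [2]. A few grossly wrong entries can ruin a least-squares fit, and this has prompted robust versions of the method [3], [4]. Forero and Giannakis [1] attached an outlier variable to every dissimilarity. They related least trimmed squares (LTS) to an $\ell_0$ penalty on these variables, and then passed to the $\ell_1$ penalty for the sake of tractability. In linear regression this step produces a convex program. In MDS it does not, since the distances are nonlinear in the unknowns, and the solvers of [1] are local. It is therefore unclear whether the relaxation makes a globally good embedding any easier to find.

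Existing guarantees concern the extremes of this model. Least-squares and least-absolute fitting are NP-hard on the line [4], where an $O(\log N)$ approximation is available [5]. In fixed dimension, Anderson, Bakshi and Hopkins [6] approximate the least-squares cost up to an additive $\varepsilon$ times the sum of squared dissimilarities, and ask for multiplicative schemes. Such an additive term is uninformative when outliers are large. At the other extreme, one can minimize the number of entries that are not fitted exactly [7]. This noiseless problem has a polynomial-time approximation scheme in every fixed dimension, as shown by Bhore, Dey, de Mesmay and Newman [8], and by Fan [9]. Deleting whole objects is studied in [7], [10].

These results suggest that allowing both noise and sparse outliers should also be approximable. Known lower bounds do not say otherwise. Those of [8], [9] let the dimension grow, and those of [11], [12] concern general measurement models, in which the reduction chooses the measurements. In MDS every pair is measured, and all pairs count equally.

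The present work shows that this expectation fails for hard rejection and holds, in quasi-polynomial time, for soft rejection. The results are stated in Section II. Section III hides an NP-complete problem in a complete table of three-dimensional distances. Section IV develops a global solver, which majorizes the stress across a hierarchy of spheres and chooses among the majorizers by linear programming. Section V concludes, and the longer proofs are collected in the appendices.

In summary, the contributions are: (i) inapproximability within $N^{1-\varepsilon}$ of LTS and of the $\ell_0$-regularized stress for fixed $p\ge3$; (ii) a quasi-polynomial $(1+\varepsilon)$-approximation, for fixed $p$, of the $\ell_1$-regularized stress and of other subquadratic losses of power growth; and (iii) a scheme for bounded losses whose running time depends on the outlier-to-noise ratio. All results concern complete, unweighted data.

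Regarding notation, $\|\cdot\|$ is the Euclidean norm and $(\cdot)^T$ denotes transposition. The bit length of the whole input is $b\ge N$. Quasi-polynomial means $\exp((\log b)^{O(1)})$. The letter $C$ and the symbol $O(\cdot)$ stand for constants that depend only on $p$ unless noted, and $C$ may change from line to line. Bounds on residuals refer to their magnitudes.

## II. BACKGROUND AND PROBLEM FORMULATION

The data are rationals $\delta_{ij}=\delta_{ji}\ge0$ with $\delta_{ii}=0$ and maximum $\delta_{\max}$. A configuration $X=(x_1,\dots,x_N)$ in $\mathbb R^p$ has residuals $r_{ij}(X):=\delta_{ij}-\|x_i-x_j\|$. LTS minimizes the sum of the squared residuals after the $S$ largest are discarded.

### A. From outlier penalties to robust losses

The regularized stress of [1] is

$$\sum_{i<j}\big[(r_{ij}(X)-o_{ij})^2+\lambda|o_{ij}|^q\big]\tag{1}$$

with $q=0$ or $q=1$, where $|o|^0$ indicates $o\ne0$. Minimizing over the outlier variables $o_{ij}$ leaves

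$$F(X):=\sum_{i<j}\rho(r_{ij}(X)).\tag{2}$$

Here $\rho(r)=\min\{r^2,\lambda\}$ for $q=0$, and $\rho$ is Huber's function for $q=1$.

More generally, a *loss* is an even function with $\rho(0)=0$ that is positive and nondecreasing on $(0,\infty)$. It is *regular* if $\rho(r)/r^2$ is nonincreasing on $(0,\infty)$ and $\rho$ can be evaluated to any relative accuracy in polynomial time. A regular loss satisfies $\rho(\kappa r)\le\kappa^2\rho(r)$ for $\kappa\ge1$, and $\sqrt\rho$ is subadditive. Hence

$$|\rho(r+f)-\rho(r)|\le\eta\rho(r)+\frac2\eta\rho(f),\qquad 0<\eta\le1.\tag{3}$$

A loss has *power growth* if there are $c,\alpha>0$ such that

$$\rho(\kappa r)\ge c\kappa^\alpha\rho(r)\qquad\text{for all }\kappa\ge1,\ r>0.\tag{4}$$

Rescaling $o_{ij}$ in (1) gives $\kappa^q\rho(r)\le\rho(\kappa r)\le\kappa^2\rho(r)$. Thus, for fixed rational $q\in[0,1]$, criterion (1) yields a regular loss. If $q>0$, it satisfies (4) with $c=1$ and $\alpha=q$, whatever the value of $\lambda$.

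### B. Approximability of hard and soft rejection

The first result does not refer to any particular loss.

**Proposition 1.** *Fix $p\ge3$ and $\varepsilon\in(0,1/2)$. It is NP-hard to distinguish between the following cases for complete rational data.*

- *(Y) Some configuration in $\mathbb R^p$ has at most $N^\varepsilon$ residuals above $2^{-N}$, and at most six of them involve any one object.*
- *(N) Every configuration in $\mathbb R^p$ has at least $N^{1-\varepsilon}$ residuals above $2^N$.*

So LTS remains NP-hard when the solver may discard almost $N^{1-2\varepsilon}$ times too many entries and also exceed the optimal cost by an exponential factor. The noise is essential: with $2^{-N}$ replaced by zero, the two cases can be distinguished in polynomial time [9].

The next result separates losses by their growth.

**Proposition 2.** *Fix $p$, and let $\varepsilon\in(0,1)$.*

*(a) If $\rho$ is regular and has power growth, a deterministic algorithm finds $\hat X$ with $F(\hat X)\le(1+\varepsilon)\min F$ in time $\exp((\varepsilon^{-1}\log b)^{O(1)})$. The constants depend on $p$, $c$ and $\alpha$.*

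*(b) Let $p\ge3$, and let $\rho$ be a fixed loss with $\rho(r)=O(r^2)$ as $r\to0$ and $\rho(r)\le(\log r)^{O(1)}$ as $r\to\infty$. For every fixed $\varepsilon$, approximating $\inf F$ within $N^{1-\varepsilon}$ is NP-hard.*

*(c) If the growth bound in (b) is weakened to $\rho(r)\le r^{o(1)}$, then no polynomial-time algorithm attains this factor, assuming the exponential time hypothesis (ETH).*

Part (a) covers (1) with $0<q\le1$, as well as the least-squares and least-absolute criteria. Part (b) covers (1) with $q=0$, and the losses of Tukey, Welsch and Cauchy.

Part (a) is deduced from a statement that needs no lower bound on growth.

**Proposition 3.** *Fix $p$, and let $\rho$ be regular. Let $\varepsilon\in(0,1)$ and $0<t\le M$ be given rationals, and suppose that some configuration has all residuals at most $M$. In deterministic time*

$$\exp\big((\varepsilon^{-1}\log(bM/t))^{C}\big)\tag{5}$$

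*one can find $\hat X$ such that*

$$F(\hat X)\le(1+\varepsilon)F(X^*)+CN^4\rho(t)/\varepsilon\tag{6}$$

*for every $X^*$ whose residuals are at most $M$.*

**Remark 1.** (Bounded data) One may always take $M=pN\delta_{\max}$. Indeed, suppose that consecutive values of one coordinate differ by more than $\delta_{\max}$. Translating the points on one side to reduce this gap to $\delta_{\max}$ increases no residual. So for polynomially bounded data, the $\ell_0$ criterion can be approximated in quasi-polynomial time within $1+\varepsilon$, plus any inverse polynomial additive error.

**Remark 2.** (LTS and the outlier-to-noise ratio) Suppose that $X^*$ has residuals at most $M$, and has LTS cost at most $U>0$ after discarding $S\ge1$ entries. Apply Proposition 3 to $\rho(r)=\min\{r^2,U/S\}$, with $t$ small enough that the last term of (6) is at most $\varepsilon U$. Then $\hat X$ has LTS cost at most $(2+3\varepsilon)U$ after discarding at most $(2+3\varepsilon)S$ entries. The time is quasi-polynomial in $b$ and $M/\sqrt U$. Unless NP has quasi-polynomial algorithms, a gap like that of Proposition 1 therefore requires this ratio to be very large.

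## III. INAPPROXIMABILITY OF HARD REJECTION

In this section, PARTITION is written as a sparse system of inner products in the plane (Section III-A). The system is hidden in a complete table of distances (Section III-B), and the gap is then amplified (Section III-C). Encoding PARTITION by successive reflections goes back to Saxe [13]. Protecting constraints by replicating points is also a known device; see, e.g., [9]. The new step is the second one.

### A. A planar chain

PARTITION asks whether positive integers $s_0,\dots,s_n$, with sum $\Sigma$, have a signed sum equal to zero. Define

$$\gamma_1:=s_0/\Sigma,\qquad \gamma_{j+1}:=s_j/\Sigma-\gamma_j\quad(j=1,\dots,n),$$

so that $|\gamma_j|\le1$. The unknowns are unit vectors $e_0,\dots,e_{n+1},f,f'\in\mathbb R^2$ and unrestricted vectors $u_1,\dots,u_n\in\mathbb R^2$. They must satisfy

$$u_j^Te_{j-1}=\cosh\gamma_j,\qquad u_j^Te_j=\sinh\gamma_j,\qquad u_j^Te_{j+1}=-\cosh\gamma_j,\tag{7a}$$

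$$f^Te_0=1,\qquad f^Te_1=0,\qquad f'^Te_{n+1}=1,\qquad f'^Te_n=\tanh\gamma_{n+1}.\tag{7b}$$

Each triple in (7a) leaves two choices for the next vector, and these become the signs (see Appendix A for the proof).

**Lemma 1.** *If the PARTITION instance is solvable, then (7) has a solution with all $\|u_j\|\le C$. Conversely, if (7) can be met with errors at most $(Cn\Sigma)^{-2}$, where $C$ is large enough, then the instance is solvable.*

### B. Hiding the chain in a complete table

A complete table seems to reveal all inner products, and hence the solution. To prevent this, the vectors are placed transversally to an axis, at geometrically growing distances along it. Give each vector $v$ a level $k_v$ and a gain $g_v$:

| $v$ | $e_j$ | $u_j$ | $f$ | $f'$ |
|---|---|---|---|---|
| $k_v$ | $6j+20$ | $6j+21$ | $17$ | $6n+29$ |
| $g_v$ | $10$ | $-1$ | $1$ | $1$ |

For a large integer $L$, put $A_v:=L^{2k_v}$ and $h_v:=L^{k_v+g_v}$. Each vector defines a *site*, with intended position

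$$(h_vv,\ A_v,\ 0)\in\mathbb R^2\times\mathbb R\times\mathbb R^{p-3}.\tag{8}$$

The inner product $v^Tv'$ affects the distance between two sites on the scale

$$\frac{h_vh_{v'}}{\max\{A_v,A_{v'}\}}=L^{\chi(v,v')},\qquad\chi(v,v'):=g_v+g_{v'}-|k_v-k_{v'}|.\tag{9}$$

The table of levels and gains gives three kinds of pairs:

- The pairs in (7) have $\chi\in\{2,4,8\}$.
- The $3n$ *exceptional* pairs $e_i,e_j$ with $1\le|i-j|\le3$ have $\chi\le14$.
- All other pairs of distinct vectors have $\chi\le-2$.

Thus, outside the exceptional pairs, every inner product is either prescribed or below the noise level.

Add a site $\omega$ at the origin, with $A_\omega=h_\omega=0$. Let $P_{vv'}$ be the value prescribed in (7), let $P_{vv}=1$ for the unit vectors, and set all other $P_{vv'}$ to zero. Define

$$\delta_{vv'}^2:=(A_v-A_{v'})^2+P_{vv}h_v^2+P_{v'v'}h_{v'}^2-2P_{vv'}h_vh_{v'}.\tag{10}$$

Add also beacons $\omega_3,\dots,\omega_p$. The intended position of $\omega_k$ is on the $k$th coordinate axis, at distance $W:=L^2\max_vA_v^2$ from the origin. Its dissimilarity to another beacon is $\sqrt2W$. Its dissimilarity to any other site $v$ is $W-A_v$ if $k=3$, and $W$ otherwise.

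Round all dissimilarities to within $L^{-2}$, which takes time polynomial in $n$ and $\log(L\Sigma)$. Call the sites $e_j$ *light* and the other $n+p+1$ sites *heavy*. The next lemma is proved in Appendix B.

**Lemma 2.** *Let $L\ge C(n\Sigma)^2$ with $C$ large enough.*

*(i) If the PARTITION instance is solvable, some configuration of the sites has residuals at most $L^{15}$ on the exceptional pairs and at most $1/L$ elsewhere.*

*(ii) If some configuration has residuals at most $L$ on all pairs containing a heavy site, the instance is solvable.*

### C. Amplifying the gap

Replace each heavy site by $m$ copies, which inherit its dissimilarities and have dissimilarity zero among themselves. There are now $N=(n+p+1)m+n+2$ objects, and Lemma 2(i) continues to hold.

Suppose that the instance is unsolvable, and take any configuration. For each $l\le m$, apply Lemma 2(ii) to the light sites and the $l$th copies of the heavy sites. This gives a residual above $L$ that involves an $l$th copy. These $m$ pairs are distinct, so at least $m$ residuals exceed $L$.

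Proposition 1 follows by taking $m$ to be a sufficiently large fixed power of the length of the PARTITION instance, and $L=2^N$.

For Proposition 2(b) and (c), take $L=N+\lceil C(n\Sigma)^2\rceil$, and let constants depend on $\rho$. In the solvable case

$$\inf F\le U_0:=O(1)+3n\rho(L^{15}),$$

while otherwise $\inf F\ge m\rho(1)$. Since $N\le Cnm$, the ratio of these bounds exceeds $N^{1-\varepsilon}$ once $m^\varepsilon\ge CnU_0$.

In case (b), $U_0$ is polynomial in $n$, $\log\Sigma$ and $\log m$, so a polynomial $m$ suffices.

For case (c), combine the sparsification lemma [22] with the standard reduction from 3-SAT to PARTITION. Under ETH, they give a $\theta_0>0$ such that instances with $\log\Sigma=O(n)$ cannot be solved in time $O(2^{\theta_0n})$. Take $m=2^{\lceil\theta n\rceil}$. Then $U_0=2^{o(n)}$, so the gap holds for large $n$. A polynomial-time approximation would solve these instances in time $2^{O(\theta n)}$, a contradiction for small $\theta$.

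## IV. ROBUST MDS VIA SAMPLED MAJORIZERS

This section proves Proposition 3. The objects are split recursively by spheres, and the stress across each sphere is majorized using a few sampled objects (Section IV-A). Positions receive short descriptions, even when the data span many scales (Section IV-B). A linear program (LP) then selects consistent descriptions (Section IV-C).

The combination of exhaustive sampling with an LP is due to [14], and the top-down rounding is in the style of [19]. The construction also uses the ball separator of [15], sensitivity sampling [16], the peeling argument of [17], and the treatment of large residuals in active regression [18].

Fix a configuration $X^*=(x_1,\dots,x_N)$, unknown to the algorithm, with distances $d_{ij}$ and residuals $|r_{ij}|\le M$. For large enough constants, put

$$\Lambda:=\lceil\log_22N\rceil,\qquad H:=C_1\Lambda,\qquad\eta:=\frac{\varepsilon}{C_2\Lambda^2},\qquad\tau:=\frac{t}{(C_3N)^{H+1}}.$$

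Let $s:=\lceil C(\Lambda/\eta)^4\log(b/\eta)\rceil$ and $R_0:=2500NM$. A set of objects is *compact* if its diameter in $X^*$ is at most $R_0$. A collection is *small* if its size is bounded as in (5).

### A. Majorizing the stress across a sphere

A *cut* of a set $V$ of $n\ge2$ objects consists of the following data:

1. A pivot $a\in V$ and a radius $D\in[\tau,1200(\delta_{\max}+NM)]$ of the form $2^uv/(8N)$, with integers $u$ and $8N\le v<16N$.
2. A partition of $V$ into nonempty sets $A$ and $B$. Here $A$ is an initial segment of $V$ in the order of $\delta_{aj}$, with ties broken by index, and $\delta_{ai}\le D$ on $A$.
3. Factors $\beta_j\le65N$, which are either all equal to 13 or all given by $\beta_j=1+4D/|D-\delta_{aj}|$.
4. Weights $\nu_j\ge0$ on $V$ with sum at most $6n$, each a ratio of integers not exceeding $6Ns$. At most $s$ weights are nonzero, and the corresponding objects are the *anchors*.

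A cut is *wide* if $A=\{j\in V:\delta_{aj}\le D\}$ and

$$D\ge100NM,\qquad|\delta_{aj}-D|\ge\frac{D}{16N}\quad(j=1,\dots,N).\tag{11}$$

Write $\langle d\rangle:=\sqrt{d^2+D^2}$ for a *softened* distance. For $i\in A$, define

$$c_{ij}(x):=\rho(\delta_{ij}-\|x-x_j\|),\qquad\tilde c_{ij}(x):=\rho(\langle\delta_{ij}\rangle-\langle\|x-x_j\|\rangle),$$

$$g_i(x):=\sum_{j\in B}\nu_jc_{ij}(x)+\eta\Big[n\,c_{ia}(x)+\beta_i\sum_{j\in V}\nu_j\tilde c_{ij}(x)\Big].\tag{12}$$

The first sum estimates the stress between $B$ and object $i$ placed at $x$. The bracket pays for the sampling error. Only the positions of the pivot and the anchors enter (12).

Let $E_V:=\sum_{i,j\in V}\rho(r_{ij})+nN\rho(\tau)$. The following lemma is proved in Appendix C.

**Lemma 3.** *Every $V$ with $n\ge2$ has a cut with the following properties.*

*(i) $|B|\le(1-1/C)n$. Moreover $|A|\le n/2$, unless $A$ is compact and $V$ is not.*

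*(ii) If $V$ is not compact, the cut is wide.*

*(iii) There are real numbers $\kappa_i$ such that, for all $i\in A$ and all $x$ with $\|x-x_a\|\le10^4(\delta_{\max}+NM)$,*

$$\sum_{j\in B}c_{ij}(x)\le g_i(x)+\kappa_i.\tag{13}$$

*Furthermore,*

$$\sum_{i\in A}[g_i(x_i)+\kappa_i]\le\sum_{i\in A,\,j\in B}\rho(r_{ij})+C\eta\Lambda E_V,\qquad\sum_{i\in A}g_i(x_i)\le C\Lambda E_V.\tag{14}$$

### B. Describing positions by signatures

A compact set can be placed on the small grid

$$\mathcal G:=\{y\in(\tau/p)\mathbb Z^p:\|y\|\le R_0+\tau\}.$$

A grid for all of $X^*$ could be exponentially large. At a wide cut, a position is instead described by its rounded distances to $p+1$ reference points. Each such distance has only $O(M/\tau)$ possible values.

A *marker* is an auxiliary point that carries the index of an object. A *table* $T$ assigns to each pair of markers a multiple of $\tau$ within $M+\tau$ of the dissimilarity of their indices.

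Equip a wide cut with a set $R$ of $p+1$ markers, with indices $a,k_1,\dots,k_p$ (repetitions allowed), and with a table on $R$. Put $D_j:=\max\{D,\delta_{aj}\}$. In a configuration containing $R$, associate with a point $y$ of index $j$ the vector

$$m(y):=(y-y_a)/D_j,\qquad\text{and let}\qquad\mathbf U:=[m(y_{k_1}),\dots,m(y_{k_p})].$$

The configuration is in *standard pose* if $y_a=0$ and $\mathbf U$ is symmetric positive semidefinite. By polar decomposition, an isometry always achieves this.

A *signature* of index $j$ is a list of $p+1$ multiples of $\tau$ that has a *chart*. A chart is a configuration of $R$ and one point $y$ of index $j$ such that:

- the distances on $R$ are within $\tau$ of $T$;
- the distances from $y$ to $R$ are within $\tau$ of the list, and within $M$ of the corresponding dissimilarities;
- $m(y)=\mathbf U\alpha$ for some $\alpha\in[-1,1]^p$.

For each signature, fix one chart in standard pose. The position of $y$ in that chart is the *proxy* of the signature.

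A signature need not determine a position accurately. It does determine distances across the sphere, even between points taken from different configurations (see Appendix D).

**Lemma 4.** *Let $\tau\le\zeta\le M$. Let $Y$ and $Y'$ be configurations in standard pose whose distances on $R$ are within $\zeta$ of $T$. Suppose that the distances to $R$ from $y$ in $Y$, and from $y'$ in $Y'$, are within $\zeta$ of signatures of indices $i$ and $j$, with proxies $z$ and $z'$. If $\delta_{ai}\le D$, then*

$$\big|\langle\|y-y'\|\rangle-\langle\|z-z'\|\rangle\big|\le C\zeta.$$

*If also $\delta_{aj}>D$, then $\big|\|y-y'\|-\|z-z'\|\big|\le CN\zeta$.*

### C. Global solver based on linear programming

The solver builds a tree of *states* and *options*. An *open* state consists of a set $V$ of objects, a set $Z$ of markers, and a table on $Z$. The root is open, with all objects and no markers. An open state has two kinds of options.

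**(O1) Split.** Choose a wide cut of $V$, a set $R$ of new markers, and an extension of the table to $Z\cup R$. For each marker, its table entries against $R$ must form a signature of its index. Choose also signatures for the pivot and the anchors. The children are the open states for $A$ and $B$, both with markers $Z\cup R$.

**(O2) Freeze.** Choose a center $a\in V$ and positions $(w_k)_{k\in Z}$ from the list $\mathcal W(a,Z)$ defined below, with distances within $2\tau$ of the table. The single child is a *frozen* state for $V$.

A frozen state has the following options.

**(O3) Split, if $|V|\ge2$.** Choose a cut of $V$, and grid points as proxies for its pivot and anchors. The children are frozen states for $A$ and $B$.

**(O4) Place, if $V=\{i\}$.** Choose $y\in\mathcal G$, and a signature of $i$ for each (O1) option above. Each distance $\|y-w_k\|$ must be within $3\tau$ of the corresponding signature entry.

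The list $\mathcal W(a,Z)$ relies on the following fact [21, Ch. 13]. Given $K$ quadratic polynomials in $k$ variables with $b'$-bit rational coefficients, a point of each realizable sign pattern can be computed in time $(2K)^{O(k)}b'^{O(1)}$.

Apply this fact to the polynomials that compare $\|w_k-w_l\|$, and $\|y-w_k\|$ for $y\in\mathcal G$, with the nonnegative multiples of $\tau$ lying within $2R_0$ of $\delta_{kl}$ and $\delta_{ak}$, respectively. Since $|Z|=O(H)$, the resulting list is small. One of its members reproduces to within $\tau$ all these distances for the true marker positions $x_k-x_a$.

Keep only branches with at most $H$ options. Working upwards, delete every option that has a child with no remaining option. The following terms describe the resulting tree.

- A *history* is a branch from the root ending in an option.
- A *label* of $i$ is a history that ends by placing $i$. Its proxy at a split above it is the proxy of its signature in case (O1), and its grid point in case (O3).
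- If labels $\ell$ of $i$ and $\ell'$ of $j$ pass through the two children of one split, their *predicted distance* $\hat d$ is the distance between their proxies there. Put $c(\ell,\ell'):=\rho(\delta_{ij}-\hat d)$.
- A *selection* takes one option at the root and, recursively, one at every child reached. It labels every object and predicts every distance.

The predictions are always nearly realizable (see Appendix E).

**Lemma 5.** *From any selection one can compute a configuration in $\mathbb R^p$ whose distances are within $t$ of the predicted ones.*

Introduce a variable $\mu(h)\ge0$ for each history $h$. At each state, the variables of its options must sum to the variable of the preceding history, or to one at the root.

Let $h$ end in a split $(A,B)$, and let $\mathcal L_h(i)$ be the set of labels of $i$ extending $h$. The constraints above imply $\sum_{\ell\in\mathcal L_h(i)}\mu(\ell)=\mu(h)$. For $i\in A$ and $\ell\in\mathcal L_h(i)$, let $\hat g_h(\ell)$ be $(1+\eta)^2$ times (12), evaluated at the proxy of $\ell$, with the pivot and anchors at the proxies specified by $h$. With free variables $\kappa(h,i)$, the LP is

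$$\min\ \sum_h\sum_{i\in A}\Big[\kappa(h,i)+\sum_{\ell\in\mathcal L_h(i)}\mu(\ell)\hat g_h(\ell)\Big]\tag{15a}$$

subject to, for all such $h$, $i$ and $\ell$,

$$\sum_{j\in B}\sum_{\ell'\in\mathcal L_h(j)}\mu(\ell')c(\ell,\ell')\le\mu(h)\hat g_h(\ell)+\kappa(h,i).\tag{15b}$$

A feasible point defines a random selection: at every state reached, choose an option independently, with probability proportional to its variable. Two labels that separate at $h$ are both selected with probability $\mu(\ell)\mu(\ell')/\mu(h)$.

Multiply (15b) by $\mu(\ell)/\mu(h)$ and sum over $\ell$ and $i$. This bounds the expected predicted stress across $h$ by the term of $h$ in (15a). If $\mu(h)=0$, that term is nonnegative by (15b). Hence the expected predicted stress is at most (15a). Its conditional expectations are explicit sums over pairs of labels, so a selection meeting this bound can be found deterministically.

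> **Algorithm 1** Global robust MDS
>
> **Require:** dissimilarities, $\rho$, $\varepsilon$, $t$ and $M$.
>
> 1. Enumerate the histories generated by (O1)–(O4).
> 2. Solve the LP (15).
> 3. Round its solution to a selection by conditional expectations.
> 4. Return the configuration given by Lemma 5.

Appendix F shows that the cuts of Lemma 3 give a feasible point of (15) with value close to $F(X^*)$. This establishes Proposition 3, from which Proposition 2(a) is derived in Appendix G.

**Remark 3.** (Time and precision) Since $\log(M/\tau)=\log(M/t)+O(\Lambda^2)$, each state has a small set of options. The depth is $O(\Lambda)$, so the tree and the LP are small, which gives (5). Charts are found from quadratic systems of constant size, and standard poses from $p\times p$ matrices. In the bit model, lengths and coordinates are rounded to within $\tau$, and values of $\rho$ to within a factor $1+\eta$. These errors have the form already handled in Appendices E and F. They change only the constants and the fixed power of $1+\eta$ in $\hat g_h$.

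## V. CONCLUSIONS

Replacing the $\ell_0$ penalty by the $\ell_1$ penalty leaves robust MDS nonconvex. Nevertheless, in every fixed dimension $p\ge3$, it turns a problem that is NP-hard to approximate within $N^{1-\varepsilon}$ into one with a quasi-polynomial approximation scheme. Any positive exponent $q\le1$ has the same effect. Under a loss of power growth, the residuals that matter lie within a polynomial factor of the largest one. Under a bounded loss they need not, and a few outliers can conceal an NP-complete problem.

These are worst-case results, and Algorithm 1 is not a practical substitute for the iterations of [1]. The present analysis does not give polynomial running time in Proposition 2(a). It also does not settle hard rejection on unrestricted data for $p\le2$, or the sparse-group criterion of [1].

## APPENDIX A
## PROOF OF LEMMA 1

Let $\varphi(w):=2\arctan e^w$. Then $\sin\varphi(w)=1/\cosh w$ and $\cos\varphi(w)=-\tanh w$. Call $w_0,\dots,w_n$ an *orbit* if

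$$w_0=0,\qquad w_j\in\{-w_{j-1},\ w_{j-1}+2\gamma_j\}.$$

The numbers $v_j:=w_j+\gamma_{j+1}$ satisfy $v_0=s_0/\Sigma$ and $v_j=\pm v_{j-1}+s_j/\Sigma$. Hence $|w_j|\le2$. If the instance is solvable, some orbit has $w_n=-\gamma_{n+1}$. Otherwise, every orbit has $|w_n+\gamma_{n+1}|\ge1/\Sigma$.

Let $\phi$ and $\psi$ be the oriented angles from $e_{j-1}$ to $e_j$ and from $e_j$ to $e_{j+1}$. Then

$$\sin\psi\;e_{j-1}-\sin(\phi+\psi)\;e_j+\sin\phi\;e_{j+1}=0.\tag{16}$$

Take the inner product with $u_j$, and write $\gamma=\gamma_j$. If (7a) holds to within $\xi$, then

$$\Theta:=\cosh\gamma\,(\sin\psi-\sin\phi)-\sinh\gamma\,\sin(\phi+\psi)$$

satisfies $|\Theta|\le3\xi$, regardless of $\|u_j\|$. The half-angle formulas give

$$\Theta=2\cos\tfrac{\phi+\psi}2\Big[e^{-\gamma}\cos\tfrac\phi2\sin\tfrac\psi2-e^{\gamma}\sin\tfrac\phi2\cos\tfrac\psi2\Big].$$

For $\phi=\varphi(w)$, this becomes

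$$\Theta=-2K\sin\frac{\psi-\varphi(-w)}2\,\sin\frac{\psi-\varphi(w+2\gamma)}2,\tag{17}$$

where $K=(e^{-2\gamma}\cos^2\frac\phi2+e^{2\gamma}\sin^2\frac\phi2)^{1/2}\ge e^{-1}$.

Suppose that an orbit ends at $-\gamma_{n+1}$. Let the angle from $e_j$ to $e_{j+1}$ be $\varphi(w_j)$, and take $f=e_0$ and $f'=e_{n+1}$. Then (7b) holds. Define $u_j$ by the first two equations of (7a). It is bounded because $\sin\phi\ge1/\cosh2$. The third equation follows from (16), since $\Theta=0$ by (17).

Conversely, let (7) hold to within $\xi\le(Cn\Sigma)^{-2}$. Then $\|f-e_0\|\le\sqrt{2\xi}$, so $e_0^Te_1=O(\sqrt\xi)$. After a reflection if necessary, the first angle is $\varphi(w_0')$ with $w_0'=O(\sqrt\xi)$.

If $\phi=\varphi(w)$ with $|w|\le3$, one of the two sines in (17) is $O(\sqrt\xi)$. The inverse of $\varphi$ is Lipschitz near $\varphi([-5,5])$. So, modulo $2\pi$, $\psi=\varphi(w')$ with $w'$ within $O(\sqrt\xi)$ of $-w$ or of $w+2\gamma$. Both maps are isometries in $w$, so the errors add. By induction, the angles are $\varphi(w_j')$, where $|w_j'-w_j|=O((j+1)\sqrt\xi)\le1$ for some orbit $(w_j)$.

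The equations for $f'$ give $|w_n'+\gamma_{n+1}|=O(\sqrt\xi)$. Therefore $|w_n+\gamma_{n+1}|=O(n\sqrt\xi)<1/\Sigma$, and the instance is solvable. ∎

## APPENDIX B
## PROOF OF LEMMA 2

(i) Use (8) with the solution from Lemma 1. Consider two sites other than beacons, and let $\bar A:=\max\{A_v,A_{v'}\}$. Their distance is at least $\bar A/2$. Its square differs from (10) by terms of two kinds:

- omitted norms $h_{u_j}^2\|u_j\|^2=O(\bar AL^{-2})$;
- an unprescribed inner product, which contributes $O(\bar AL^{\chi})$.

The residual is thus $O(L^{14})$ on exceptional pairs and $O(L^{-2})$ on the others.

For the beacons, use the expansion

$$\|x-w\|=\|w\|-x^Tw/\|w\|+O(\|x\|^2/\|w\|),\qquad\|x\|\le\|w\|/2.\tag{18}$$

By the choice of $W$, their residuals are also $O(L^{-2})$.

(ii) Put $\omega$ at the origin. The directions of the beacons have pairwise inner products $O(L/W)$. After an orthogonal transformation, they are within $O(L/W)$ of the coordinate directions $3,\dots,p$.

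The site of a vector $v$ has norm at most $3A_v$. By (18), its coordinates $3,\dots,p$ are $(A_v,0,\dots,0)+O(L)$. Let $z_v$ consist of its first two coordinates. The distance to $\omega$ gives

$$\|z_v\|^2=P_{vv}h_v^2+O(LA_v).$$

Every pair in (7) contains a heavy site. For such a pair, (10) then gives

$$z_v^Tz_{v'}=P_{vv'}h_vh_{v'}+O(L\bar A).$$

Since $\chi\ge2$, the vectors $z_v/h_v$ satisfy (7) to within $O(1/L)$. Those required to be unit vectors have squared norm $1+O(L^{1-2g_v})=1+O(1/L)$. Normalizing them multiplies each of the bounded inner products in (7) by $1+O(1/L)$. Lemma 1 now applies. ∎

## APPENDIX C
## PROOF OF LEMMA 3

Write $F_i:=\sum_{j\in V}\rho(r_{ij})$.

*Step 1: pivot and scale.* Choose $C_0\ge4$ so that a ball of radius 13 is covered by $C_0/4$ balls of radius $1/2$. Let $k:=\lceil n/C_0\rceil$. Take a ball of least radius $D_0$ containing at least $k$ of the points $x_j$, $j\in V$. Let $a$ minimize $F_a$ among the objects in this ball.

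Let $\sigma$ be the larger of $\tau$ and the $\lceil k/2\rceil$th largest of the values $|r_{aj}|$, $j\in V$. Then $\sigma\le M$, and

$$nF_a+n^2\rho(\sigma)\le CE_V.\tag{19}$$

Fewer than $\lceil k/2\rceil$ objects have $|r_{aj}|>\sigma$. Hence at least $\lceil k/2\rceil$ objects have $\delta_{aj}\le2D_0+\sigma$.

Put $D':=D_0$ if $V$ is compact, and $D':=\max\{D_0,100NM\}$ otherwise. Let $D_1$ be the power of two with $3\le D_1/\max\{D',\sigma\}<6$. The radius $D$ will lie in $[D_1,2D_1)$.

*Step 2: sensitivities.* Let $v_j:=(x_j,1)/(D_1+d_{aj})\in\mathbb R^{p+1}$. Repeatedly remove from these vectors a maximum-volume basis of the span of those remaining.

Suppose that $v_j$ is removed in round $l$. By Cramer's rule, it is a combination of each of the first $l$ bases with coefficients in $[-1,1]$. For any vector $v$, each of these bases therefore contains a $v_{j'}$ with $|v^Tv_{j'}|\ge|v^Tv_j|/(p+1)$. Consequently,

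$$\rho(v^Tv_j)\le\frac{(p+1)^2}{l}\sum_{j'\in V}\rho(v^Tv_{j'}).$$

Now let $x$ and $y$ lie within $2D$ of $x_a$, and consider

$$\tilde f_j:=\langle\|x-x_j\|\rangle-\langle\|y-x_j\|\rangle=\frac{\|x-x_j\|^2-\|y-x_j\|^2}{\langle\|x-x_j\|\rangle+\langle\|y-x_j\|\rangle}.$$

The numerator is affine in $x_j$, and the denominator is within a constant factor of $D_1+d_{aj}$. So the numbers $w_j:=C/l$, which do not depend on the choice of $D$, satisfy

$$\rho(\tilde f_j)\le w_j\sum_{j'\in V}\rho(\tilde f_{j'}),\qquad\sum_jw_j\le C\Lambda.\tag{20}$$

*Step 3: the cut.* There are two cases.

If $\sigma\ge D'$, then $V$ is compact. Take $D=D_1$ and $\beta_j=13$, and let $A$ consist of the first $\lceil k/2\rceil$ objects. Then $|A|\le n/2$, and $\delta_{ai}\le3\sigma\le D$ on $A$.

If $\sigma<D'$, consider the radii $D_1(1+u/(8N))$ for $u=0,\dots,8N-1$. Discard those at distance less than $D_1/(8N)$ from some $\delta_{aj}$, $j\le N$. At least $6N$ remain. On these radii, $\beta_j:=1+4D/|D-\delta_{aj}|$ is at most $65N$, and a harmonic sum bounds its average by $C\Lambda$. By Markov's inequality, some remaining radius satisfies both

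$$\sum_j\beta_jw_j\le C\Lambda^2,\qquad\sum_i\beta_iF_i\le C\Lambda E_V.\tag{21}$$

Take this radius, and let $A:=\{j\in V:\delta_{aj}\le D\}$. This proves (ii). Note that (21) also holds in the first case.

In both cases $|A|\ge k/2$, which bounds $|B|$. It remains to bound $A$ in the second case.

If $D'=D_0$, the objects of $A$ with $|r_{aj}|\le\sigma$ lie within $13D_0$ of $x_a$. By the minimality of $D_0$, they number at most $(C_0/4)(k-1)\le n/4$. The others number at most $k-1\le n/4$.

If $D'>D_0$, then $V$ is not compact, while $A$ has diameter at most $2(D+M)\le R_0$. In particular $B\ne\emptyset$. This proves (i).

*Step 4: moving one point.* Fix $i\in A$ and $x$. Put $f_j:=\|x-x_j\|-d_{ij}$, and define $\tilde f_j$ with $y=x_i$. Let $\Phi:=\sum_{j\in V}\rho(\tilde f_j)$ if $x$ and $x_i$ both lie within $2D$ of $x_a$, and $\Phi:=0$ otherwise. The claim is that, for $j\in B$,

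$$\rho(f_j)\le C[c_{ia}(x)+\rho(r_{ai})+\rho(r_{aj})+\rho(\sigma)]+\beta_i\beta_jw_j\Phi.\tag{22}$$

Suppose first that the farther of $x$ and $x_i$ is at distance $d>2D$ from $x_a$. Its residual against $\delta_{ai}\le D$ is at least $d/2$, while $|f_j|\le\|x-x_i\|\le2d$. So (22) holds.

Otherwise, let $G:=\|x-x_j\|+d_{ij}$, which is at least $|f_j|$. If $G\le|r_{ai}|+|r_{aj}|+\sigma$, then (22) holds again.

In the remaining case, use $|f_j|\le(1+2D/G)|\tilde f_j|$. When $\sigma\ge D'$, the factor is at most 13. When $\sigma<D'$, the triangle inequality gives

$$G\ge d_{aj}-d_{ai}\ge\delta_{aj}-\delta_{ai}-G.$$

The factor is then at most $1+4D/(\delta_{aj}-\delta_{ai})\le\min\{\beta_i,\beta_j\}$. In both cases $\rho(f_j)\le\beta_i\beta_j\rho(\tilde f_j)$, and (20) gives (22).

*Step 5: sampling.* Average three distributions on $V$: the uniform one, the one proportional to $\rho(r_{aj})$ (uniform if $F_a=0$), and the one proportional to $\beta_jw_j$. Round the probabilities down to multiples of $1/(6n)$, and give the remainder to one object. The result $\pi$ is at least one sixth of each of the three distributions. By (21) and (22), $\rho(f_j)\le\pi_jQ_i(x)$ for $j\in B$, where

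$$Q_i(x):=C\Lambda^2[n\,c_{ia}(x)+n\rho(r_{ai})+F_a+n\rho(\sigma)+\beta_i\Phi].$$

Draw $s$ independent samples from $\pi$. Let $\nu_j$ be the number of occurrences of $j$ divided by $s\pi_j$. Then $\mathbb E\nu_j=1$ and $\sum_j\nu_j\le6n$.

Put $\eta_1:=\eta^2/(C\Lambda^2)$ with $C$ large. Consider the two families

$$\phi_j(x)=\mathbf 1_{j\in B}\,[c_{ij}(x)-c_{ij}(x_i)]\qquad\text{and}\qquad\phi_j(x)=\rho(\tilde f_j).$$

For $Q=2^u\rho(\tau)$, with $u$ an integer in $[0,b^C]$, let $\phi_j^Q$ be $\phi_j$ clipped to $[-\pi_jQ,\pi_jQ]$. With probability at least $2/3$,

$$\Big|\sum_{j\in V}(\nu_j-1)\phi_j^Q(x)\Big|\le\eta_1Q\tag{23}$$

holds for both families and all $i$, $Q$ and $x$.

To see this, round each $\phi_j^Q(x)/(\pi_jQ)$ down to a multiple of $\eta_1/4$. As a function of $\|x-x_j\|$, each $\phi_j$ is first nonincreasing and then nondecreasing. The rounded vector is therefore determined by the position of $x$ relative to $O(n/\eta_1)$ spheres, and takes at most $(Cn/\eta_1)^{p+1}$ values. For each value, Hoeffding's inequality bounds the probability of a deviation above $\eta_1/2$ by $2\exp(-s\eta_1^2/C)$. A union bound gives (23).

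By Markov's inequality and (21), the sample can be fixed so that, in addition,

$$\sum_{i\in A}\beta_i\sum_{j\in V}\nu_j\rho(r_{ij})\le C\Lambda E_V.\tag{24}$$

*Step 6: the majorizer.* For $x$ in the ball specified in (iii), all lengths involved are at most $2^{b^{O(1)}}\tau$. By regularity of $\rho$, the values of $Q$ used below are thus in the permitted range.

Suppose that $\Phi>0$. By (20) and (21), $\rho(\tilde f_j)\le C\Lambda^2\pi_j\Phi$. Apply (23) to the second family, with the least permitted $Q\ge C\Lambda^2\Phi+\rho(\tau)$. No clipping occurs, and $\eta_1Q\le(\Phi+\rho(\tau))/2$. Softening does not increase residuals, so $\rho(\tilde f_j)\le2\tilde c_{ij}(x)+2\rho(r_{ij})$. Hence

$$\Phi\le4\sum_{j\in V}\nu_j[\tilde c_{ij}(x)+\rho(r_{ij})]+\rho(\tau).\tag{25}$$

This bound is trivial when $\Phi=0$.

Next apply (23) to the first family, with $2Q_i(x)/\eta\le Q\le4Q_i(x)/\eta$. By (3), clipping changes $\phi_j$ by at most $\eta\rho(r_{ij})$. Therefore

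$$\sum_{j\in B}c_{ij}(x)\le\sum_{j\in B}\nu_jc_{ij}(x)+\sum_{j\in B}[1+\eta-(1-\eta)\nu_j]\rho(r_{ij})+\frac{4\eta_1}\eta Q_i(x).$$

By (25) and the choice of $\eta_1$, the last term is at most $\eta$ times the bracket in (12), plus $\eta J_i$, where

$$J_i:=n\rho(r_{ai})+F_a+n\rho(\sigma)+\beta_i\sum_{j\in V}\nu_j\rho(r_{ij})+\beta_i\rho(\tau).$$

This proves (13) with

$$\kappa_i:=\sum_{j\in B}[1+\eta-(1-\eta)\nu_j]\rho(r_{ij})+\eta J_i.$$

At $x=x_i$, one has $g_i(x_i)\le2J_i$ and

$$g_i(x_i)+\kappa_i\le(1+\eta)\sum_{j\in B}\rho(r_{ij})+3\eta J_i.$$

Finally, (19), (24) and $\beta_i\le65N$ give $\sum_{i\in A}J_i\le C\Lambda E_V$. This proves (14). ∎

## APPENDIX D
## PROOF OF LEMMA 4

Put $\xi:=\zeta/D$. For points $y_k$ and $y_l$ of indices $k$ and $l$,

$$m(y_k)^Tm(y_l)=\frac{\|y_k-y_a\|^2+\|y_l-y_a\|^2-\|y_k-y_l\|^2}{2D_kD_l}.$$

On $R\cup\{y\}$, these three distances are $O(\max\{D_k,D_l\})$. They differ by at most $2\zeta$ between $Y$ and the chart of $y$. The corresponding inner products thus differ by $O(\xi)$. The same holds for $Y'$ and the chart of $y'$.

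Let $\mathbf G$ be the matrix $\mathbf U^T\mathbf U$ of the first chart, and let $\mathbf U,\mathbf U'$ now denote the matrices of $Y,Y'$. Then $\mathbf U^2$ and $\mathbf U'^2$ both equal $\mathbf G+O(\xi)$. With the coefficient vectors $\alpha,\alpha'$ of the two charts, write

$$m(y)=\mathbf U\alpha+v,\qquad m(y')=\mathbf U'\alpha'+v'.$$

The quantities $\|v\|^2$, $\mathbf Uv$, $\|v'\|^2$ and $\mathbf U'v'$ are bounded linear combinations of the inner products above. They vanish in the charts, so they are $O(\xi)$.

The next estimate is related to the Procrustes bounds in [20]. The symmetric matrix $\mathbf E:=\mathbf U'-\mathbf U$ satisfies

$$\mathbf U\mathbf E+\mathbf E\mathbf U'=\mathbf U'^2-\mathbf U^2=O(\xi).$$

Express this in an eigenbasis of $\mathbf U$ on the left and of $\mathbf U'$ on the right. The entries are $(\sigma_k+\sigma_l')E_{kl}$, with nonnegative eigenvalues $\sigma_k,\sigma'_l$. Hence $\mathbf U\mathbf E$ and $\mathbf E\mathbf U'$ are each $O(\xi)$. So is $\mathbf E^2=\mathbf E\mathbf U'-(\mathbf U\mathbf E)^T$, which gives $\|\mathbf E\|=O(\sqrt\xi)$.

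It follows that $\mathbf U\mathbf U'=\mathbf G+O(\xi)$, $\mathbf U'v=O(\xi)$ and $\mathbf Uv'=O(\xi)$. Therefore

$$m(y)^Tm(y')=\alpha^T\mathbf G\alpha'+O(\xi).$$

The same formula holds for $z$ and $z'$, because the two charts themselves satisfy the hypotheses on $Y$ and $Y'$. Since $\|y-y'\|^2=\|y\|^2+\|y'\|^2-2DD_j\,m(y)^Tm(y')$,

$$\big|\|y-y'\|^2-\|z-z'\|^2\big|\le C\zeta D_j.\tag{26}$$

Now $\|z-z'\|\ge\delta_{aj}-D-2M$. This gives $\langle\|z-z'\|\rangle\ge D_j/3$ in all cases. If $\delta_{aj}>D$, then (11) gives

$$\|z-z'\|\ge\frac{D_j}{17N}-\frac{D_j}{50N}\ge\frac{D_j}{30N}.$$

Dividing (26) by these lower bounds proves both assertions. ∎

## APPENDIX E
## PROOF OF LEMMA 5

Working upwards, construct a configuration of $V\cup Z$ at each open state of the selection. Say that it has error $\zeta$ if the following agree to within $\zeta$:

- marker–marker distances and the table;
- object–marker distances and the signatures in the labels;
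- object–object distances and the predictions.

If the selected option is (O2), put the markers at the points $w_k$ and the objects at their grid points. The error is at most $3\tau$.

If it is (O1), suppose that both children have configurations of error $\zeta$. Put each in standard pose with respect to $R$. Call a point of index $j$ *inner* if $\delta_{aj}\le D$, and *outer* otherwise. Keep $A$ and the inner markers from the first configuration, and keep $B$ and the outer markers from the second.

Distances between two inner points, or two outer points, are unchanged. Every object and every marker has a signature at this cut. By Lemma 4, the new distance between an inner and an outer point is within $CN\zeta$ of the distance between their proxies.

If both points are objects, the latter is their predicted distance. If one is a marker, both occur in one child configuration. Lemma 4, with $Y=Y'$ equal to that configuration, shows that their old distance is also within $CN\zeta$ of the distance between the proxies.

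After the markers in $R$ are dropped, the error is thus at most $CN\zeta$. Over at most $H$ levels it stays below $3\tau(CN)^H\le t\le M$, so Lemma 4 applies at every step. ∎

## APPENDIX F
## PROOF OF PROPOSITION 3

Define a selection from $X^*$ as follows. Freeze an open state as soon as its set is compact, and use the cut of Lemma 3 at every split. By Lemma 3(i), no branch has more than $H$ options.

At an (O1) split, let $k_1,\dots,k_p$ index a maximum-volume basis of the span of the $N$ vectors $(x_j-x_a)/D_j$, padded with $a$ if necessary. Obtain all tables and signatures by rounding the true distances. By Cramer's rule, $X^*$ supplies a chart for each of these signatures.

When freezing, use the member of $\mathcal W(a,Z)$ that represents the true markers. Translate the center to the origin, and round every object to the nearest grid point. The condition in (O4) then holds, because the grid, the list and the signature each contribute an error of at most $\tau$.

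Let $\mu$ be the indicator of this selection. For unselected histories, (15b) holds with $\kappa(h,i)=0$.

Consider a selected split $h$, and let $z_j$ be the selected proxies. Put $X^*$ in standard pose in case (O1), and in the frame of the grid in case (O3). Let $x$ be the proxy of any label $\ell\in\mathcal L_h(i)$, where $i\in A$. It lies in the ball specified in Lemma 3(iii).

Replacing $x_j$ by $z_j$ changes each of the following by at most $t$:

- the distance from $x$ to $j\in B$;
- the softened distance from $x$ to $j\in V$;
- the distance from $x$ to the pivot.

In case (O3), this holds because $\|z_j-x_j\|\le\tau$. In case (O1), the first two items follow from Lemma 4 applied to the chart of $\ell$ and to $X^*$, and the third follows from $\|z_a\|\le\tau$. The same bounds hold when $(x_i,x_j)$ is replaced by $(z_i,z_j)$. In case (O1), this uses Lemma 4 with $Y=Y'=X^*$, and $|\|z_i\|-d_{ai}|\le2\tau$.

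The coefficients in (12) sum to at most $CN^2$. By (3) and (13), constraint (15b) therefore holds with

$$\kappa(h,i):=(1+\eta)\kappa_i+CN^2\rho(t)/\eta.$$

For the selected label $\ell$ of $i$, (3) also gives

$$\hat g_h(\ell)\le(1+\eta)^3g_i(x_i)+CN^2\rho(t)/\eta.$$

By (14), the term of $h$ in (15a) is at most

$$\sum_{i\in A,\,j\in B}\rho(r_{ij})+C\eta\Lambda E_V+CnN^2\rho(t)/\eta.$$

Every pair is separated exactly once, and the sets $V$ at a given depth are disjoint. The value of the LP is thus at most

$$(1+C\eta\Lambda^2)F(X^*)+CN^3\Lambda\rho(t)/\eta.$$

Rounding gives a selection whose predicted stress obeys the same bound. By Lemma 5 and (3), assembling it costs another factor $1+\eta$ and an additive $N^2\rho(t)/\eta$. The choice of $\eta$, together with $\Lambda^3=O(N)$, yields (6). The running time was bounded in Remark 3. ∎

## APPENDIX G
## PROOF OF PROPOSITION 2(a)

Consider the matrix with entries $(\delta_{1i}^2+\delta_{1j}^2-\delta_{ij}^2)/2$. If it is positive semidefinite of rank at most $p$, factoring it gives an exact embedding, whose coordinates may involve square roots.

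Otherwise, it has a negative principal minor or a nonzero minor of order $p+1$. This minor has magnitude at least $2^{-b^{O(1)}}$. As a function of the dissimilarities, it is $2^{b^{O(1)}}$-Lipschitz under perturbations of size at most one. For the distances of any configuration in $\mathbb R^p$, the same minor is nonnegative or zero, respectively. Hence every configuration has a residual of at least $2^{-b^C}$.

A regular loss of power growth is continuous. By Remark 1, there is a minimizer $X^*$ whose largest residual $M^*$ lies in $[2^{-b^C},pN\delta_{\max}]$. Run Algorithm 1 for each of the polynomially many powers of two $M$ in $[2^{-b^C},2pN\delta_{\max}]$, with

$$t:=M\Big/\Big\lceil\big(CN^4/(c\varepsilon^2)\big)^{1/\alpha}\Big\rceil.$$

Discard runs whose LP is infeasible, and return the best output, comparing costs to relative accuracy $\varepsilon$.

In one run, $M^*\le M<2M^*$, so $\rho(M)\le4F(X^*)$. By (4), the additive term in (6) is then at most $\varepsilon F(X^*)$. Since $M/t$ is polynomial in $N/\varepsilon$, (5) gives the stated running time. Rescaling $\varepsilon$ completes the proof. ∎
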